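\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}

\newcommand{\trp}{\mathrm{TRP}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\utrp}{\mbox{\rm Unique-TRP}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\parsimonious}{\leq_{\mathit{par}}^{p}}
\newcommand{\w}[1]{\mathtt{#1}}

\begin{document}

\title{Satisfiability Parsimoniously Reduces to the Tantrix\texttrademark\
Rotation Puzzle Problem with a Single Sint Tile,\\
and Puzzles without Holes are Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baumeister and Rothe gave a parsimonious reduction from satisfiability to the
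Tantrix\texttrademark\ rotation puzzle problem, and later showed that the $14$
tiles on three colors suffice. We prove that copies of a single tile suffice,
provided that it is one of the $24$ Sint tiles. For each of the other $32$
tiles of the game, all puzzles made of its copies are solvable.

Our reduction turns a formula of size $m$ into a puzzle with $O(m^2)$ holes,
and we show that few holes make the problem easy. For puzzles over the $56$
tiles of the game, with $N$ tiles and $h$ holes, the solutions can be counted
in time $N^{O(h+1)}$, and solvability can be decided in time
$N^{O(\sqrt{h+1})}$. In particular, the problem without holes is in~P, which
settles a question going back to Holzer and Holzer. Under the exponential
time hypothesis, the number of holes in our reduction is optimal up to a
factor of $O(\log^2 m)$.
\end{abstract}

\section{Introduction}

A Tantrix\texttrademark\ tile is a hexagon carrying three lines of distinct
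colors, chosen from four. The game has $56$ tiles, which come in four types:
Rond, Brid, Chin, and Sint. In a rotation puzzle, tiles lie at fixed positions
of the hexagonal grid, and one has to turn them so that the colors agree
wherever two tiles meet.

Holzer and Holzer~\cite{HH04} showed, by simulating boolean circuits, that
deciding solvability is $\np$-complete. Baumeister and Rothe~\cite{BR09a}
made this reduction parsimonious, that is, they made it preserve the number
of solutions. Two questions accompany these results.

The first, raised in~\cite{HH04}, is how far the tile set can be reduced.
The best earlier answer we know of is again due to Baumeister and
Rothe~\cite{BR09b}. They gave parsimonious reductions for the $14$ tiles on
three colors, and for a set of eight two-color tiles that do not belong to the
original game. The second question concerns holes. All these reductions leave
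holes between the tiles, which the original game forbids. Whether the problem
stays $\np$-complete without holes was left open, see~\cite{HH04} and the
footnote to the definition of the problem in~\cite{BR09a}.

We answer both questions. Our main result is that satisfiability
parsimoniously reduces to rotation puzzles in which \emph{all tiles are copies
of one fixed Sint}. Such an instance is nothing but a finite set of grid
cells. No single tile of another type gives a hard problem. We keep the
circuit approach of~\cite{HH04,BR09a,BR09b}, but all subpuzzles are new, since
unwanted solutions can no longer be removed by choosing suitable tiles. For
the effect of restricting the tile set in a related puzzle on the square
grid, see~\cite{KMSTW04,MIT26}.

Concerning holes, we show that hole-free puzzles over the $56$ original tiles
can be solved, and their solutions counted, in polynomial time. This is not a
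general feature of edge matching: tiling simply connected regions with a
fixed set of Wang tiles can be $\np$-complete~\cite{YZ24}. Our algorithms
extend to puzzles with $h$ holes. They imply that, under the exponential time
hypothesis, no polynomial-time reduction from $3$-SAT with $m$ clauses can
get by with $o(m^2/\log^2m)$ holes, even if it uses all $56$ tiles. Our
one-tile reduction makes $O(m^2)$ holes.

Section~\ref{sec:prelims} fixes the notation. Section~\ref{sec:one} contains
the reduction, and Section~\ref{sec:holes} the algorithms. In
Section~\ref{sec:unique} we draw the consequences for the unique version of
the problem.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Complexity-Theoretic Notions}

The function $\#\sat$ maps a boolean formula to the number of its satisfying
assignments. The class $\DP$ consists of all differences of two $\np$
sets~\cite{PY84}.

\begin{definition}
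A counting problem $f$ \emph{parsimoniously reduces} to a counting problem
$g$, written $f\parsimonious g$, if $f=g\circ\rho$ for some polynomial-time
computable function~$\rho$.
\end{definition}

The \emph{exponential time hypothesis} (ETH) says that, for some $\delta>0$,
$3$-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$.
Impagliazzo, Paturi, and Zane~\cite{IPZ01} proved that under ETH, $3$-SAT with
$m$ clauses cannot be decided in time~$2^{o(m)}$.

\subsection{Variants of the Rotation Puzzle Problem}

The \emph{cells} of the hexagonal grid are the pairs $(x,y)\in\mathbb Z^2$ with
$x+y$ even. In clockwise order, the neighbors of a cell lie in the directions
\[
\begin{array}{cccccc}
\mathrm{W}&\mathrm{NW}&\mathrm{NE}&\mathrm{E}&\mathrm{SE}&\mathrm{SW}\\
(-2,0)&(-1,1)&(1,1)&(2,0)&(1,-1)&(-1,-1).
\end{array}
\]
Two disjoint sets of cells are \emph{adjacent} if one contains a neighbor of a
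cell of the other. As in~\cite{BR09a}, a tile is described by its clockwise
color sequence. With $\w a,\w b,\w c$ standing for any three distinct colors,
the four types are
\[
\text{Rond: }\w{aabbcc},\qquad \text{Brid: }\w{abbacc},\qquad
\text{Chin: }\w{abcacb},\qquad \text{Sint: }\w{aabcbc}.
\]
Let $T$ be the set of these $56$ tiles. An \emph{orientation} of a tile is one
of the six cyclic shifts of its sequence, always listed in the order W, NW,
NE, E, SE, SW. At each vertex, an oriented tile shows a \emph{corner word},
which consists of the colors of the two edges meeting there, read clockwise.
Inspection of the four sequences gives the following.

\begin{fact}
\label{fact}
The six corner words of a tile in $T$ are distinct, except that $\w{bc}$ occurs
twice in the Sint $\w{aabcbc}$. The colors of any three consecutive edges of a
tile in $T$ determine its orientation.
\end{fact}

\begin{description}
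\item[Name:] Tantrix\texttrademark\ Rotation Puzzle ($\trp$).
\item[Given:] A finite set $B$ of cells, called the \emph{board}, and a tile
from $T$ for each cell of~$B$.
\item[Question:] Is there a \emph{solution}, that is, a choice of orientations
in which any two neighboring tiles give their joint edge the same color?
\end{description}

We identify the cells of $B$ with their tiles and call the other cells
\emph{blank}. The blank cells have one infinite connected component, denoted
by~$\Omega$. Their finite components are the \emph{holes}.

\begin{definition}
The function $\#\trp$ maps a puzzle to the number of its solutions, and $\utrp$
is the set of puzzles with exactly one solution. For $\tau\in T$, we write
$\trp_\tau$, $\#\trp_\tau$, and $\utrp_\tau$ for the restrictions to puzzles
in which every tile is a copy of~$\tau$.
\end{definition}

\section{Satisfiability Parsimoniously Reduces to Rotation Puzzles with a
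Single Sint}
\label{sec:one}

The following theorem is proved in Sections~\ref{sec:wire}
to~\ref{sec:proof}. The size of a circuit is the number of its inputs and
gates, where gates have fan-in at most two.

\begin{theorem}
\label{thm:main}
Let $\tau\in T$.
\begin{enumerate}
\item If $\tau$ is a Sint, then $\#\sat\parsimonious\#\trp_\tau$. More
precisely, from a boolean circuit of size $m$ one can compute in polynomial
time a connected $\trp_\tau$ instance with $O(m^2)$ holes whose solutions
correspond bijectively to the satisfying assignments of the circuit.
\item If $\tau$ is not a Sint, then every $\trp_\tau$ instance is solvable.
\end{enumerate}
\end{theorem}

Until we turn to the second part, all tiles are copies of $\w{aabcbc}$. All
congruences are modulo~$3$.

Consider a vertex of the grid that is surrounded by three tiles. In a
solution, their corner words at this vertex have the form $\alpha\beta$,
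$\beta\gamma$, $\gamma\alpha$. The available words are $\w{aa}$, $\w{ab}$,
$\w{bc}$, $\w{cb}$, and $\w{ca}$. This gives the \emph{vertex rule}:
\begin{quote}
At a vertex surrounded by tiles, the three edges either all have color $\w a$
or have three distinct colors, and the corner word $\w{cb}$ does not occur.
\end{quote}
In particular, the colors of two of these edges determine that of the third.

\subsection{Wire Subpuzzles}
\label{sec:wire}

\emph{Layer} $j$ consists of the rows $y=2j$ and $y=2j+1$. Let $\xi,\xi'$ be
even with $\xi'-\xi\ge4$. The \emph{bar} from $\xi$ to $\xi'$ in layer $j$
consists of the tiles $t_\xi,\dots,t_{\xi'}$, where $t_x$ lies at $(x,2j)$ if
$x$ is even and at $(x,2j+1)$ if $x$ is odd. Its \emph{tips} are $t_\xi$ and
$t_{\xi'}$. For $p\in\mathbb Z_3$, the \emph{regular} orientation of
\emph{phase} $p$ is given by Table~\ref{tab:bar}. It solves the bar, as is
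seen by comparing the E edge of $t_x$ with the W edge of $t_{x+2}$, and the NE
edge ($x$ even) or SE edge ($x$ odd) of $t_x$ with the opposite edge
of~$t_{x+1}$.

\begin{table}[ht]
\[
\begin{array}{c|ccc}
 & x-p\equiv0 & x-p\equiv1 & x-p\equiv2\\ \hline
x\text{ odd} & \w{bcbcaa} & \w{abcbca} & \w{cbcaab}\\
x\text{ even} & \w{caabcb} & \w{aabcbc} & \w{bcaabc}
\end{array}
\]
\caption{The regular orientation of $t_x$ in phase $p$}
\label{tab:bar}
\end{table}

Each end of a bar has two distinguished edges, its \emph{ports}. At the left
end, the lower port is the SW edge of $t_\xi$ and the upper port is the NW
edge of $t_{\xi+1}$. At the right end, the lower port is the SE edge of
$t_{\xi'}$ and the upper port is the NE edge of $t_{\xi'-1}$. A port of $t_x$
is \emph{on} in phase $p$ if $x\equiv p$, and \emph{off} otherwise. An end is
\emph{idle} if both its ports are off. In a regular solution, NE and SW ports
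have color $\w b$ when on and $\w c$ when off, whereas NW and SE ports have
color $\w c$ when on and $\w b$ when off.

\begin{lemma}
\label{lem:bar}
Every solution of a bar is regular for a unique phase, except that the tip at
an idle end may have the orientation $\w{bcbcaa}$ instead. In that case the
lower port of this end has color~$\w a$.
\end{lemma}

\begin{proofs}
For $\xi<x<\xi'$, let $v_x$ be the vertex surrounded by $t_{x-1}$, $t_x$, and
$t_{x+1}$. The tile $t_{\xi+2}$ has the three consecutive vertices
$v_{\xi+1},v_{\xi+2},v_{\xi+3}$. Its corner $\w{cb}$ is at none of them, so
the opposite corner $\w{aa}$ is at one of them. These three orientations are
the ones in Table~\ref{tab:bar}. Hence $t_{\xi+2}$ is regular for a unique
phase~$p$.

Suppose that neither $t_x$ nor $t_{x+1}$ is a tip and that one of them is
regular for~$p$. The ends of their joint edge are $v_x$ and $v_{x+1}$. By the
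vertex rule, all edges at these two vertices are colored as in the regular
solution. Among them are three consecutive edges of the other tile, which is
therefore regular by Fact~\ref{fact}. So all tiles but the tips are regular.

A tip shares two consecutive edges with regular tiles, and these determine its
orientation unless they read $\w{bc}$. For $t_\xi$ they are the NE and E
edges, which read $\w{bc}$ exactly if $\xi-p\equiv1$. For $t_{\xi'}$ they are
the W and NW edges, which read $\w{bc}$ exactly if $\xi'-p\equiv2$. In both
cases this says that the end is idle, and the other fitting orientation is
$\w{bcbcaa}$.
\end{proofs}

To prescribe the phase of a bar we use the subpuzzle ANCHOR. For a bar in
layer $0$ with right end $0$, it consists of the five tiles $u_1,\dots,u_5$ in
Figure~\ref{fig:anchor}. For other right ends it is translated, and for left
ends it is also reflected in a vertical line.

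\begin{figure}[ht]
\[
\begin{array}{c|cccccccccc}
y=2 & & & & & & u_2 & & u_3 & & u_5\\
y=1 & \cdots & & t_{-3} & & t_{-1} & & u_1 & & u_4 & \\
y=0 & \cdots & t_{-4} & & t_{-2} & & t_0 & & & & \\ \hline
x & & -4 & -3 & -2 & -1 & 0 & 1 & 2 & 3 & 4
\end{array}
\]
\caption{A bar with the subpuzzle ANCHOR}
\label{fig:anchor}
\end{figure}

\begin{lemma}
\label{lem:anchor}
A bar with an ANCHOR at one end $\eta$ has exactly one solution. It is regular
on the bar, with phase $\eta-1$ if $\eta$ is the right end and with phase
$\eta+1$ if $\eta$ is the left end.
\end{lemma}

\begin{proofs}
Consider Figure~\ref{fig:anchor}. By Lemma~\ref{lem:bar}, $t_{-1}$ is regular.
It cannot be $\w{abcbca}$, as this puts $\w{cb}$ at the vertex shared with
$u_1$ and~$u_2$. If it is $\w{cbcaab}$, then by the vertex rule $u_1$ has
$\w{aa}$ on its SW and W edges. So $u_1=\w{abcbca}$, which puts $\w{cb}$ at the
vertex shared with $u_3$ and~$u_4$. Hence $t_{-1}=\w{bcbcaa}$ and $p\equiv-1$.
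The right end is not idle, so $t_0=\w{aabcbc}$.

Now $u_1$ has $\w{bc}$ on its SW and W edges. The orientation $\w{cbcaab}$
would put $\w{cb}$ at the vertex shared with $t_{-1}$ and $u_2$, so
$u_1=\w{caabcb}$. The known edges successively force $u_2=\w{cbcaab}$ and
$u_3=\w{abcbca}$. By the vertex rule, the joint edge of $u_4$ and $u_5$ has
color $\w a$, which gives $u_4=\w{bcaabc}$ and $u_5=\w{bcbcaa}$. All joint
edges match.

Reflecting a solution by $x\mapsto-x$ and exchanging $\w b$ with $\w c$ gives
again a solution with the tile $\w{aabcbc}$, and turns phase $p$ into~$-p$.
This covers left ends.
\end{proofs}

The uniqueness in Lemma~\ref{lem:anchor} is to be read with one
qualification: it does not cover the tip at the \emph{other} end, which keeps
the second orientation from Lemma~\ref{lem:bar} if that end is idle. The next
lemma takes care of such tips.

Suppose that a bar ends at $\xi$ and that another bar, in a neighboring layer,
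starts at~$\xi$. They then share exactly one edge, which is an upper port of
one and a lower port of the other. We call this edge a \emph{contact}. A
\emph{network} is a puzzle made of disjoint bars, each with at most one
ANCHOR, in which different bars (including their ANCHORs) share no edges other
than contacts. An assignment of phases to the bars is \emph{consistent} if the
two ports of each contact are both on or both off, and each anchored bar has
the phase given in Lemma~\ref{lem:anchor}.

\begin{lemma}
\label{lem:network}
Suppose that each end of each bar in a network is anchored, or has its lower
port in a contact, or is idle in no consistent assignment. Then the solutions
of the network correspond bijectively to the consistent assignments.
\end{lemma}

\begin{proofs}
In a solution, each bar has a phase by Lemma~\ref{lem:bar}, and no upper port
has color~$\w a$. Hence all tips in contacts are regular. For regular tiles,
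the colors at a contact match exactly if both ports are on or both are off.
With Lemma~\ref{lem:anchor}, it follows that the phases are consistent and
determine the ANCHORs and the anchored tips. The remaining tips lie at ends
that are not idle, so they are regular too. Conversely, a consistent
assignment gives a solution by orienting all bars regularly and completing
the ANCHORs.
\end{proofs}

A \emph{cap} at $\xi$ is a bar with one end at $\xi$ whose other end is anchored
and has distance $4$, $6$, or $8$ from~$\xi$. By the choice of this distance, a
cap can be given any phase. All its tiles satisfy $|x-\xi|\le12$.

A \emph{junction} at $\xi$ occupies consecutive layers, which alternately hold
a bar ending at $\xi$ and a bar starting at~$\xi$. We list them from bottom to
top, writing $L$ and $R$ for bars to the left and to the right of $\xi$, and
$\ell$ and $r$ if these bars are caps. The phase of a cap is chosen so that, at
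its end $\xi$, every port in a contact is off, and a port not in a contact is
on. No unwanted adjacencies arise within a junction. Indeed, bars on the same
side are at least two layers apart, an ANCHOR rises only one row above its
layer, and its tiles satisfy $|x-\xi|\ge4$. Every end at a junction satisfies
the hypothesis of Lemma~\ref{lem:network}.

We measure phases at a junction relative to $\xi$, that is, by $p-\xi$. For a
bar $L$, the relative phases $0,1,2$ mean ``lower port on,'' ``idle,'' and
``upper port on.'' For a bar $R$, they mean ``lower port on,'' ``upper port
on,'' and ``idle.'' From this one reads off Table~\ref{tab:junctions}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Junction & Layers & Phases of the bars $L$ $\to$ phases of the bars $R$\\ \hline
UP & $rLR\ell$ & $1\to2$, \ $2\to0$\\
DOWN & $\ell RLr$ & $0\to1$, \ $1\to2$\\
FORK & $\ell RLR\ell$ & $0\to(1,2)$, \ $1\to(2,2)$, \ $2\to(2,0)$\\
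JOIN & $rLRLr$ & $(2,1)\to0$, \ $(1,0)\to1$, \ $(1,1)\to2$\\
NARROW & $rLR\ell RLr$ & lower pair as in UP, upper pair as in DOWN\\
WIDEN & $\ell RLrLR\ell$ & lower pair as in DOWN, upper pair as in UP
\end{tabular}
\caption{All consistent relative phases at the junctions. Pairs are listed
from bottom to top.}
\label{tab:junctions}
\end{table}

A \emph{wire} with \emph{offset} $e\in\mathbb Z_3$ is a bar whose phase is $e$
or $e+1$ in every consistent assignment. It then carries the bit $0$ or $1$,
respectively. We build the network from left to right. As a bar may be
prolonged at will, we can choose the residue of the even number $\xi$ at which
it ends.

An UP at $\xi\equiv e-1$, or a DOWN at $\xi\equiv e$, moves a wire by one
layer, preserves its bit, and increases its offset by one. We call this a
MOVE. Since an UP followed by a DOWN adds two to the offset, MOVEs can also
give a wire any offset without changing its layer.

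\subsection{Input and Output Subpuzzles}
\label{sec:io}

The subpuzzle BOOL is a bar that starts at some $\xi_0$, without contacts
there, and ends in an UP at some $\xi\equiv\xi_0-1$. The UP allows exactly the
phases $\xi_0$ and $\xi_0+1$, in which the left end is not idle. So BOOL
creates a wire and has one consistent assignment for each value of its bit.

The subpuzzle END discards a wire with offset $e$ by ending it at some
$\xi\equiv e+1$, without contacts. This end would be idle only in phase $e+2$,
which does not occur.

The subpuzzle TEST ends a wire with offset $e$ by an ANCHOR at some
$\eta\equiv e+2$. It forces the phase $e+1$, and thus the bit~$1$.

All ends created here satisfy the hypothesis of Lemma~\ref{lem:network}.

\subsection{Gate Subpuzzles}
\label{sec:gate}

We list the bits of neighboring wires from bottom to top. Each subpuzzle
below has exactly one consistent assignment for each input on which its
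function is defined, and none for other inputs.

The two bars leaving a FORK at $\xi$ are wires with offsets $\xi+1$ and
$\xi+2$. By Table~\ref{tab:junctions}, the relative phases $0$, $1$, $2$ of the
entering bar give them the bits
\begin{equation}
\label{eq:fork}
(0,0),\qquad(1,0),\qquad(1,1),
\end{equation}
respectively. Each FORK at $\xi$ will be followed by a WIDEN at $\xi+28$. As
$28\equiv1$, this acts as a MOVE on both wires and puts them four layers
apart.

\paragraph{NOT and COPY.}
Let a wire with offset $e$ and bit $x$ enter a FORK at $\xi\equiv e+1$. Its
relative phase is $2$ if $x=0$ and is $0$ if $x=1$. By~\eqref{eq:fork}, the
output is $(1-x,1-x)$. Discarding one of the two wires gives NOT. Putting a
NOT in front of the FORK gives COPY, which maps $x$ to $(x,x)$.

\paragraph{SUB.}
This subpuzzle maps $(x,y)$ to $y-x$ and is defined only if $x\le y$. By
MOVEs, give the two wires the offsets $\xi$ and $\xi-1$, and bring them four
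layers apart. A NARROW at $\xi-28$ acts as a MOVE on both and yields the
offsets $\xi+1$ and~$\xi$. Next place a JOIN at~$\xi$. It excludes the input
$(1,0)$, and it maps the inputs $(1,1)$, $(0,0)$, $(0,1)$ to the relative
phases $0$, $1$, $2$. By~\eqref{eq:fork}, a FORK at $\xi+30$ now outputs
$(1-x,y-x)$. We discard the lower wire.

Negating both inputs first gives the variant that outputs $x-y$ and is defined
only if $y\le x$.

\paragraph{NOR.}
Create a bit $z$ between $x$ and $y$ by a BOOL, and compute
\[
(x,z,y)\to(x,x,z,z,y)\to(x,\,x-z,\,y-z)\to(1-x,\,y-z)\to1-x-y+z.
\]
The three subtractions require $z\le x$, $z\le y$, and $z\ge x+y-1$. The only
such bit is $z=xy$, and then the output is $(1-x)(1-y)=\mathrm{NOR}(x,y)$.

\paragraph{CROSS.}
We use the familiar planar crossing made of three parity gates,
cf.~\cite{Gol77,McC81}. Let $x*y$ be $1$ if $x=y$ and $0$ otherwise. With
$u=\mathrm{NOR}(x,y)$, it is computed by
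\[
(x,y)\to(x,x,y,y)\to(x,u,u,y)\to(\mathrm{NOR}(x,u),\mathrm{NOR}(u,y))\to x*y,
\]
where the last step is a NOR. With $v=x*y$, the steps
\[
(x,y)\to(x,x,y,y)\to(x,v,v,y)\to(x*v,\,v*y)=(y,x)
\]
exchange two wires.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

For the first part, rewrite the circuit with $O(m)$ NOR gates. Create its
inputs by BOOLs, and cross the first input over all the others, which makes
the board connected. Then handle the gates in topological order, keeping one
wire for each value computed so far. For each gate, copy its two arguments,
make the copies neighbors by $O(m)$ crossings, and apply NOR. Finally, apply
TEST to the output wire and END to all other wires. Apart from MOVEs, this
takes $O(m^2)$ junctions, and at most $O(m)$ wires are present at any time.

We place the junctions, the ends without contacts, and the TEST one after the
other, at least $28$ apart in the horizontal direction. Caps of different
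junctions are then not adjacent. Bars that are not involved run straight on.
We keep wires at least ten layers apart, except for the two that are
approaching a NARROW and JOIN or are leaving a FORK and WIDEN. Thus at least
one empty layer separates a junction from every bar not involved in it, which
is enough since an ANCHOR rises by only one row. Room for a new wire is made,
and a gap is closed, by $O(m)$ MOVEs. The result is a network of polynomial
size that can be computed in polynomial time.

By Sections~\ref{sec:io} and~\ref{sec:gate}, its consistent assignments
correspond bijectively to the satisfying assignments of the circuit. By
Lemma~\ref{lem:network}, so do its solutions.

To count the holes, consider the graph whose vertices are the bars and whose
edges are the contacts. Each bar, with its ANCHOR if it has one, is a closed
disk. These disks meet only in contacts, and no three of them meet. So the
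board is homotopy equivalent to this graph, and the number of holes is the
number of its independent cycles. An UP or DOWN adds three bars and three
contacts and creates no cycle. Each of the $O(m^2)$ other junctions adds at
most six contacts. Hence there are $O(m^2)$ holes.

For the second part, it suffices to solve the puzzle that fills the whole
plane. For a Brid, use $\w{abbacc}$ in even rows and $\w{accabb}$ in odd rows.
For a Chin, use $\w{abcacb}$ in even rows and $\w{acbabc}$ in odd rows. For a
Rond, identify $\w a,\w b,\w c$ with $0,1,2\in\mathbb Z_3$, and give the cell
$(x,y)$ the orientation $(-x,-x,1-x,1-x,2-x,2-x)$. In each case the E, NE, and
NW edges of every cell match their neighbors. \hfill$\Box$

\section{Rotation Puzzles with Few Holes are Easy}
\label{sec:holes}

We now allow all $56$ tiles of~$T$. The only property of them that we use is
Fact~\ref{fact}. It fails for the two-color tiles of~\cite{BR09b}, so these
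are not covered. The connected components of a board can be treated
separately, and none of them has more holes than the board. Running times are
stated up to the polynomial time needed to find and translate the components.

\begin{theorem}
\label{thm:holes}
For $\trp$ instances with $N\ge2$ tiles and $h$ holes,
\begin{enumerate}
\item the number of solutions can be computed in time $N^{O(h+1)}$, and
\item solvability can be decided in time $N^{O(\sqrt{h+1})}$.
\end{enumerate}
Both statements remain true if each tile comes with a list of admissible
orientations.
\end{theorem}

\begin{corollary}
\begin{enumerate}
\item $\trp$ and $\#\trp$ restricted to puzzles without holes can be solved in
polynomial time.
\item Under ETH, there is no polynomial-time many-one reduction from $3$-SAT to
$\trp$ that maps formulas with $m$ clauses to puzzles with $o(m^2/\log^2m)$
holes.
\end{enumerate}
\end{corollary}

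\begin{proofs}
The first part is the case $h=0$. A reduction as in the second part has
$\log N=O(\log m)$, so it would decide $3$-SAT in time
$2^{O(\sqrt{h+1}\,\log m)}=2^{o(m)}$.
\end{proofs}

The proof of Theorem~\ref{thm:holes} rests on a rigidity property: one can get
from any tile to a blank cell while distinguishing only polynomially many
cases for the orientations met on the way. We prove this in
Section~\ref{sec:explore}, and use it for counting in Section~\ref{sec:count}
and for deciding in Section~\ref{sec:decide}.

\subsection{Exploring a Solution}
\label{sec:explore}

In this subsection the lists are ignored. A \emph{patch} is a nonempty
connected set $K$ of tiles together with a solution of the subpuzzle on~$K$.
An orientation of a tile outside $K$ \emph{fits} the patch if it matches on
all edges shared with~$K$.

Fix a linear order of the tiles. For each tile $v$ we define a forest of
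patches, whose roots are the six orientations of~$v$. A patch with a blank
neighbor has no children. For any other patch $K$ in the forest, let $t$ be
the first neighbor of $K$ with at most one fitting orientation. If there is
no such neighbor, call $K$ \emph{branching} and let $t$ be its first neighbor.
The children of $K$ are obtained by adding $t$ in each fitting orientation.
Note that two patches that are not on a common branch disagree on some tile.
In particular, no patch occurs twice.

\begin{lemma}
\label{lem:forest}
The forest of $v$ has $O(N^7)$ nodes and can be computed in polynomial time.
\end{lemma}

\begin{proofs}
The depth is at most $N$, every node has at most six children, and only
branching nodes have more than one. So it suffices to show that there are at
most $(24N)^6$ branching patches.

Let $K$ be branching. Every neighbor of $K$ is a tile with at least two fitting
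orientations. By Fact~\ref{fact}, no neighbor shares three consecutive edges
with~$K$. Moreover, a neighbor that shares two consecutive edges with $K$ is a
Sint, and these edges carry its repeated corner word. Their colors can thus be
read off from the puzzle.

The boundary of the union of the hexagons of $K$ consists of disjoint simple
closed curves. Traverse them with $K$ on the left. At each vertex the curve
turns by $60^\circ$: to the left if one of the three cells at this vertex is in
$K$, and to the right if two are. The two edges at a right turn are
consecutive edges of one neighbor of~$K$. Hence no two consecutive turns are
right turns. An inner boundary curve has six more right turns than left
turns, so there is none. The outer curve has $k$ right turns and $k+6$ left
turns for some~$k$. Of its $2k+6$ edges, exactly $2k$ are incident with a right
turn. Call the other six \emph{exceptional}.

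The exceptional edges, each given as a side of a tile of $K$, determine the
curve. Indeed, at the end of an edge the curve turns left if that edge is
exceptional or began with a right turn, and otherwise it turns right. The
colors of all other boundary edges are then known from the puzzle. So there
are at most $(6N\cdot4)^6$ possibilities for the set $K$ together with the
colors on its boundary.

These data determine the patch. Go through the rows of $K$ from top to bottom,
and through each row from left to right. Each of the W, NW, and NE edges of the
current tile lies on the boundary or belongs to an earlier tile. By
Fact~\ref{fact}, its orientation is determined.
\end{proofs}

For $v\in C\subseteq B$, let $F_v(C)$ be the set of patches in the forest of $v$
that are the first on their branch to have a neighbor outside~$C$.

\begin{lemma}
\label{lem:partition}
All patches in $F_v(C)$ lie in~$C$. Every solution $s$ of the subpuzzle on $C$
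extends exactly one of them, which we denote by $K_s(v)$.
\end{lemma}

\begin{proofs}
If a patch in $C$ has no neighbor outside $C$, then it has no blank neighbor
and its children lie in~$C$. If $s$ extends this patch, then $s$ extends exactly
one child. So $s$ follows a unique branch from a root, and since $C$ is finite,
this branch reaches $F_v(C)$.
\end{proofs}

\subsection{Counting the Solutions}
\label{sec:count}

We first treat $h=0$. We cut the board by the tripod method of Pilipczuk and
Siebertz~\cite{PS21} and of Dujmovi\'c et al.~\cite{DJMMUW20}, which is based
on Sperner's lemma. Here the tripods depend on the solution, and one solution
may have many. To count it exactly once, we use the classical signed form of
Sperner's lemma (see, e.g.,~\cite{Mus14}), whose short proof we include.

A \emph{piece} is either $\Omega$ or a patch that is the union of at most three
nodes of the above forests. A \emph{subproblem} $(C;A_1,\dots,A_k)$ consists of
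$k\le3$ pairwise disjoint, pairwise adjacent pieces and a component
$C\subseteq B$ of the complement of their union that is adjacent to each of
them. Its \emph{value} $Z$ is the number of admissible solutions on $C$ that
match the tiles of the pieces. By Lemma~\ref{lem:forest}, there are
polynomially many subproblems. As $h=0$, the number we want is the product of
the values of $(C;\Omega)$ over the components $C$ of~$B$. We compute all
values in the order of increasing~$|C|$.

Fix a subproblem. For a piece $K\subseteq C$ that is adjacent to all $A_i$, let
$Z_K$ be the number of solutions counted by $Z$ that extend~$K$. If $K$ is not
admissible or does not match some $A_i$, then $Z_K=0$. Otherwise the components
$C'$ of $C\setminus K$ can be solved independently. Each $C'$ is adjacent
to~$K$. It is adjacent to at most two of the $A_i$, for otherwise
$A_1,A_2,A_3,K,C'$ would form a $K_5$ minor in the planar adjacency graph of
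the cells. So $C'$ forms a smaller subproblem with $K$ and the $A_i$ adjacent to
it, and $Z_K$ is a product of known values. It remains to express $Z$ by the
numbers~$Z_K$.

All neighbors of $C$ lie in the connected set $A_1\cup\dots\cup A_k$. Hence the
complement of $C$ is connected, and $C$ is bounded by a single closed curve.
Label each edge of this curve by the index of the piece on its outer side.

If $k\le2$, some tile $v\in C$ is adjacent to all pieces; for $k=2$, look at a
vertex where the label changes. Then $Z$ is the sum of $Z_K$ over the six
orientations $K$ of~$v$.

Now let $k=3$. Each label occupies a single interval of the curve. Otherwise
some $A_i$ and the union of the other two pieces, which are disjoint connected
sets outside $C$, would touch the curve in alternating order, contradicting
planarity. Number the pieces so that the intervals $1,2,3$ occur
counterclockwise.

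Let $s$ be a solution counted by~$Z$. Give the cells of $A_i$ the label $i$, and
give $v\in C$ the least label $i$ such that $K_s(v)\in F_v(C)$ is adjacent
to~$A_i$. Let $\mathcal D$ be the set of triples of mutually neighboring cells
that meet~$C$. For $\Delta\in\mathcal D$, let $\varepsilon_s(\Delta)$ be $1$ if
its labels are $1,2,3$ counterclockwise, $-1$ if they are $1,2,3$ clockwise,
and $0$ otherwise. We claim that
\begin{equation}
\label{eq:sperner}
\sum_{\Delta\in\mathcal D}\varepsilon_s(\Delta)=1.
\end{equation}
Give a step from a cell to a neighbor the weight $1$ if it leads from label $1$
to label $2$, the weight $-1$ if it leads from $2$ to $1$, and the weight $0$
otherwise. Then $\varepsilon_s(\Delta)$ is the total weight of the three
counterclockwise steps around~$\Delta$. In the sum, all steps with an end in
$C$ cancel. The remaining steps walk once counterclockwise around $C$ through
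its neighbors, so their total weight is~$1$.

Summing~\eqref{eq:sperner} over $s$ gives
$Z=\sum_\Delta\sum_s\varepsilon_s(\Delta)$. For fixed $\Delta$, group the
solutions according to the patches $K_s(v)$ with $v\in\Delta\cap C$. There are
polynomially many groups. In each of them, $\varepsilon_s(\Delta)$ is a
constant that can be read off from the patches. A group is empty unless the
union $K$ of its patches is a patch. In that case, by
Lemma~\ref{lem:partition}, the group consists of exactly the solutions that
extend~$K$. If the sign is nonzero, $K$ is adjacent to every $A_i$, because the
cell of $\Delta$ with label $i$ either lies in $A_i$ or has its patch adjacent
to~$A_i$. The group then has size~$Z_K$. So $Z$ is a signed sum of
polynomially many known numbers. All values are at most $6^N$, and the case
$h=0$ follows.

For $h\ge1$, choose a path $v_0,\dots,v_n$ of cells from $\Omega$ to a hole whose
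inner cells are tiles. For a solution $s$, put $\varphi_s(0)=0$ and
$\varphi_s(n)=1$. For $0<i<n$, let $\varphi_s(i)$ be $0$ if
$K_s(v_i)\in F_{v_i}(B)$ is adjacent to $\Omega$, and $1$ otherwise. In the
latter case this patch is adjacent to a hole. The number of admissible
solutions $s$ equals
\[
\sum_{i=1}^n\sum_s\bigl(\varphi_s(i)-\varphi_s(i-1)\bigr).
\]
For each $i$, group the solutions according to the patches of those of
$v_{i-1},v_i$ that are tiles. As before, a nonempty group with a nonzero
coefficient consists of the solutions extending one patch $K$, and now $K$ is
adjacent both to $\Omega$ and to a hole. To find the size of the group, delete
$K$ from the board, and delete from the lists of its neighbors the orientations
that do not fit. Since $K$ is connected, the new puzzle has at most $h-1$
holes. We obtain a recursion of depth at most $h$ with $N^{O(1)}$ branches at
each step. This proves the first part of Theorem~\ref{thm:holes}.

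\subsection{Deciding Solvability}
\label{sec:decide}

We now view the cells as the vertices of the triangular lattice. Let $B$ be
connected, and let the cycle $\Gamma_0$ bound a lattice parallelogram with
sides of length $O(N)$ that has $B$ in its interior. We consider only cells in
this parallelogram. In each hole, choose one cell as its \emph{center}.

For each blank cell $u$, fix a path $P_u$ of blank cells from $u$ to a center or
to~$\Gamma_0$. For each tile $v$ and each $K\in F_v(B)$, fix a path that leads
from $v$ within $K$ to a blank neighbor $u$ of $K$ and then follows $P_u$, and
orient its tiles as in~$K$. To these two kinds of paths, add the four sides of
$\Gamma_0$ and all single lattice edges, the latter with all possible
orientations of their tiles. A \emph{segment} is a subpath of one of these
paths, together with the orientations of its tiles. There are $N^{O(1)}$
segments, and they can be listed in polynomial time.

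Fix a solution $s$, and call a segment that agrees with $s$ an
\emph{$s$-segment}. By Lemma~\ref{lem:partition},
\begin{equation}
\label{eq:reach}
\text{every cell is joined by an $s$-segment to a center or to $\Gamma_0$.}
\end{equation}
The \emph{cost} of a path or cycle is the least number of $s$-segments of which
it is a concatenation. Put $q=4+\lfloor3\sqrt h\rfloor$ and $M=4q+2$. The next
lemma adapts the shortcut argument in Alon, Seymour, and Thomas's proof of the
planar separator theorem~\cite{AST94}.

\begin{lemma}
\label{lem:split}
Let $\Gamma$ be a simple cycle of cost at most $M$ that is not a lattice
triangle, and let $D$ be the closed disk bounded by it. Then there is a path
$Q$ in $D$, with both ends on $\Gamma$ and of cost at most $M$, such that
$\Gamma\cup Q$ has at least two inner faces, each bounded by a cycle of cost at
most~$M$.
\end{lemma}

\begin{proofs}
Let $Q$ be any path in $D$ with distinct ends on $\Gamma$; it may touch $\Gamma$
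many times. The graph $\Gamma\cup Q$ is $2$-connected, so its faces are bounded
by cycles. Call a subpath of $\Gamma$ an \emph{arc} if its ends, but none of its
edges or inner cells, belong to~$Q$. Every inner face has an arc on its
boundary, since $Q$ contains no cycle. It cannot have two, since a curve
through the face between their midpoints would cut $D$ in two and
disconnect~$Q$. So every inner face is bounded by one arc and one subpath
of~$Q$.

Let $c$ be the cost of~$\Gamma$. If $c<4q$, take an edge $uv$ of $\Gamma$ and the
lattice triangle $uvw$ in $D$, and let $Q=uwv$. This triangle is one of at least
two inner faces, and each face has cost at most $(c+1)+2\le M$.

If $c\ge4q$, write $\Gamma$ as a concatenation of $c$ $s$-segments, and group
them into four consecutive paths $\Gamma_1,\dots,\Gamma_4$ of at least $q$
segments each. For cells $u,v$ in $D$, let $d(u,v)$ be the least number of
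$s$-segments in $D$ whose concatenation is a walk from $u$ to~$v$. This is a
metric, and the ends of a lattice edge in $D$ have distance one.

We claim that $d(\Gamma_1,\Gamma_3)<q$ or $d(\Gamma_2,\Gamma_4)<q$. Suppose
not, and let $i,j\in\{2,\dots,q-2\}$. The cells at distance $i$ from $\Gamma_1$
meet every path from $\Gamma_1$ to $\Gamma_3$ in~$D$. As $D$ is a triangulated
disk, they contain a path from $\Gamma_2$ to $\Gamma_4$ (the Hex lemma).
Likewise, the cells at distance $j$ from $\Gamma_2$ contain a path from
$\Gamma_1$ to~$\Gamma_3$. The two paths meet in a cell $v$, which has distance at
least two from each of $\Gamma_1,\dots,\Gamma_4$. Hence the segment that
\eqref{eq:reach} provides for $v$ does not meet~$\Gamma$. It therefore stays
inside $D$ and ends at a center $z$, and
\[
|d(z,\Gamma_1)-i|\le1,\qquad|d(z,\Gamma_2)-j|\le1.
\]
One center satisfies this for at most nine pairs $(i,j)$. So $(q-3)^2\le9h$,
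contrary to the choice of~$q$.

By symmetry, let $d(\Gamma_1,\Gamma_3)<q$. Take a walk from $\Gamma_1$ to
$\Gamma_3$ in $D$ with the fewest $s$-segments. Nonconsecutive segments of it
are disjoint. Following each segment only until it first meets the next gives
a path $Q$ from $\Gamma_1$ to $\Gamma_3$ of cost less than~$q$. Each arc lies in
one of the two parts into which the ends of $Q$ divide~$\Gamma$. So it avoids
all edges of $\Gamma_2$ or all edges of $\Gamma_4$, and has cost at most $c-q$.
Every inner face thus has cost less than~$c$. In particular, none is bounded by
$\Gamma$, so there are at least two.
\end{proofs}

The algorithm does not know $s$, so it tries all short separators, in the
manner of Marx and Pilipczuk~\cite{MP22}. A \emph{state} is a simple cycle, with
orientations of its tiles, that is a concatenation of at most $M$ segments. We
go through the states $\Gamma$ in the order of increasing enclosed area, and
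mark $\Gamma$ in the following two cases.
\begin{enumerate}
\item $\Gamma$ is a lattice triangle whose tiles have admissible and matching
orientations.
\item There is a path $Q$ in the disk of $\Gamma$ that has both ends on $\Gamma$,
is a concatenation of at most $M$ segments, and agrees with $\Gamma$ on common
tiles, such that $\Gamma\cup Q$ has at least two inner faces, all bounded by
marked states.
\end{enumerate}
This takes time $N^{O(M)}=N^{O(\sqrt{h+1})}$.

By induction, the orientations of a marked state extend to admissible
orientations in its disk that match along all lattice edges of the disk.
Indeed, in the second case the faces overlap only in $\Gamma\cup Q$, and every
lattice edge of the disk lies in one of the closed faces. So if $\Gamma_0$ is
marked, the puzzle has an admissible solution. Conversely, let $s$ be an
admissible solution. By Lemma~\ref{lem:split} and induction on the area, every
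simple cycle of cost at most $M$, oriented according to $s$, is marked. This
includes $\Gamma_0$, whose cost is at most four. The proof of
Theorem~\ref{thm:holes} is complete. \hfill$\Box$

\section{The Unique Problem for a Single Sint is DP-Complete under Randomized
Reductions}
\label{sec:unique}

Unique-SAT is the set of formulas with exactly one satisfying assignment. By a
theorem of Valiant and Vazirani~\cite{VV86}, it is $\DP$-complete under their
randomized polynomial-time reductions. As in~\cite{BR09a}, this carries over
along a parsimonious reduction.

\begin{theorem}
\begin{enumerate}
\item For every Sint $\tau$, $\utrp_\tau$ is $\DP$-complete under randomized
polynomial-time reductions.
\item For puzzles over $T$ with $N\ge2$ tiles and $h$ holes, $\utrp$ can be
decided in time $N^{O(\sqrt{h+1})}$.
\end{enumerate}
\end{theorem}

\begin{proofs}
Having at least one solution and having at least two solutions are $\np$
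properties, so $\utrp_\tau$ is in~$\DP$. The reduction of
Theorem~\ref{thm:main} is a many-one reduction from Unique-SAT to
$\utrp_\tau$, which gives the hardness.

A puzzle has a unique solution if and only if each tile has exactly one
orientation that extends to a solution. This can be tested by $6N$
applications of the second part of Theorem~\ref{thm:holes}, each with one list
reduced to a single orientation.
\end{proofs}

\end{document}
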